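\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtcolorbox{titledbox}[1]{title={#1},colback=blue!3,colframe=black}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
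\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Lval}{\mathcal{L}_{\mathrm{val}}}
\newcommand{\Lid}{\mathcal{L}_{\mathrm{ideal}}}
\newcommand{\dist}{\mathrm{dist}}

\title{One Blind Direction: A Short Proof that Refitting the\\
Last Layer Cannot Repair Test-Time Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy trained to predict single actions is deployed on states that its own
actions produce. \citet{zhang2026dopr} show that under this \textbf{test-time
feedback} (TTF), a two-layer linear policy can have far smaller validation loss
than a competitor and still be far worse in deployment, \emph{however its last
layer is refit}. Their proof solves a Lyapunov equation symbolically and bounds
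the resulting rational function over the set of stabilizing last layers. We
replace that calculation with one observation: the features annihilate a
direction that the dynamics barely move. Expanding a single square then gives
the lower bound, with no equation to solve and no stability analysis. The
argument applies to the original construction, covers every horizon and every
acute feature angle, and improves the constant to the asymptotically optimal one.
\end{abstract}

\section{Introduction}

Validation loss is measured on a demonstrator's states, while a deployed policy
must act on its own. The resulting gap is a long-standing concern in imitation
learning \citep{ross2010efficient,ross2011reduction,simchowitz2025pitfalls}.
\citet{zhang2026dopr} connect it to \textbf{feature learning}, and use the
connection to motivate their Double Preconditioning optimizer. Their main
theoretical result is Proposition~3.2, the one numbered result that they cite
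among their contributions. It exhibits a linear system and two policies. The
first has much better validation loss but worse features, and every policy built
on those features performs much worse than the second when rolled out.

The difficulty lies in the word \emph{every}. Changing the last layer changes
both the action errors and the distribution of states on which they are
measured. The original proof, which is the only one we know of, tracks this
dependence explicitly \citep[Appendix~B.5]{zhang2026dopr}. It reparameterizes the
last layer, finds the stabilizing region from the Schur conditions, and writes
the stationary loss as a rational function of four variables. It then uses a
lower bound on the numerator, stated without derivation for sufficiently small
feature angles. This raises a question:
\begin{quote}
Can the loss of every last layer be bounded \textbf{without computing the state
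distribution that it induces?}
\end{quote}

\paragraph{Contributions.}
\textbf{First}, we give such a proof (Lemma~\ref{lem:key}). On the kernel of the
feature map all last layers take the same action, so we evaluate the closed loop
there. This is the elementary half of the elimination technique from static
output feedback \citep{gahinet1994lmi,iwasaki1994lq}. Our contribution is to see
that one kernel vector yields the entire bound.

\textbf{Second}, we deduce the full quantitative separation
(Theorem~\ref{thm:main}) for the construction of \citet{zhang2026dopr}, both in
their infinite-horizon limit and at finite horizons. In doing so we correct the
parameter regime printed in their appendix (Remark~\ref{rem:regime}). The
complete proof is in Appendices~\ref{app:key} and~\ref{app:main}, and it invokes
no outside result.

Finally, we record two complements that the proof does not need. The constant is
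asymptotically optimal, and the bound persists for nonlinear last layers with
memory.

\paragraph{Notation.}
Vectors and matrices are bold, $\be_1,\be_2$ is the standard basis of $\R^2$, and
$\|\cdot\|$ is the Euclidean norm. Along a sequence of instances, $a\ll b$ means
$a/b\to0$. We set $1/\infty=0$.

\section{Imitation under Test-Time Feedback}\label{sec:setup}

The setting and construction in this section are due to \citet{zhang2026dopr}.
States evolve by
\[
\bs_0=\mathbf 0,\qquad \bs_{t+1}=\bA\bs_t+\bB\ba_t+\bw_t,
\]
with independent noise $\bw_t\sim\mathrm N(\mathbf 0,\bI)$. Write $\E^{\bK}$ for
expectation under the policy $\ba_t=\bK\bs_t$, and let $\bK_\star$ be the
demonstrator. The \textbf{validation loss} and the \textbf{idealized loss} average
the same error over different trajectories:
\[
\Lval(\bK)=\frac1T\sum_{t=1}^T\E^{\bK_\star}\|(\bK-\bK_\star)\bs_t\|^2,
\qquad
\Lid(\bK)=\frac1T\sum_{t=1}^T\E^{\bK}\|(\bK-\bK_\star)\bs_t\|^2 .
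\]
The test-time reward is $-\Lid$. Under $\bK$, the state
$\bs_t=\sum_{j=0}^{t-1}(\bA+\bB\bK)^j\bw_{t-1-j}$ is a sum of independent centered
terms. Hence, for any matrix $\bM$,
\begin{equation}\label{eq:impulse}
\E^{\bK}\|\bM\bs_t\|^2=\sum_{j=0}^{t-1}\|\bM(\bA+\bB\bK)^j\|_{\mathrm F}^2 .
\end{equation}
This is nondecreasing in $t$. Each loss therefore has a limit in $[0,\infty]$ as
$T\to\infty$, equal to the limit of its summands, and this limit defines the loss
at $T=\infty$.

\paragraph{Features.}
A two-layer policy is a product $\bK=\bF\bG$ of a last layer $\bF$ and a feature
map $\bG$. Given $\bK_\star=\bF_\star\bG_\star$, the feature error is
$\dist(\bG,\bG_\star)=\|\mathcal P_{\bG}(\bI-\mathcal P_{\bG_\star})\|_{\mathrm{op}}$,
where $\mathcal P_{\bG}$ is the orthogonal projection onto the row space of $\bG$.

\paragraph{The construction.}
Fix $0<\alpha\le1$, $\epsilon>0$ and $0<\theta<\pi/2$. Take
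$\bA=\mathrm{diag}(0,1)$, $\bB=\bI$, and
\begin{equation}\label{eq:instance}
\begin{aligned}
\bF_\star&=\be_2, & \bG_\star&=-\alpha\,\be_2^\top,\\
\bF_1&=\be_2, & \bG_1&=-\alpha\,[\,\cos\theta\;\;\sin\theta\,],\\
\bF_2&=\be_2+(\epsilon/\alpha)\,\be_1,\qquad & \bG_2&=\bG_\star .
\end{aligned}
\end{equation}
Put $\bK_i=\bF_i\bG_i$.\footnote{These are the policies $\bK_\theta$ and
$\bK_\psi$ of the source. The first entry of $\bF_\psi$ is printed there as
$\alpha$, but the calculations use
$\bK_\psi=\bK_\star-\epsilon\,\be_1\be_2^\top$, which corresponds to
$\epsilon/\alpha$.}
Without control, the second state coordinate is a random walk. The demonstrator
damps it, but for small $\theta$ the feature $\bG_1$ hardly sees it. Throughout,
\[
\tau=\tan\theta,\qquad \kappa=\tau+\tau^2 .
\]

\begin{titledbox}{Problem Statement}
Bound $\Lid(\bF\bG_1)$ from below, uniformly over all last layers
$\bF\in\R^{2\times1}$.
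\end{titledbox}

\section{Feature Error under Arbitrary Last Layers}\label{sec:main}

The following is Proposition~3.2 of \citet{zhang2026dopr} in quantitative form.

\begin{theorem}[No last layer repairs poor features]\label{thm:main}
For the construction \eqref{eq:instance} and any $T\in\{1,2,\dots,\infty\}$:
\begin{enumerate}[(a)]
\item $\dist(\bG_1,\bG_\star)=\cos\theta>0=\dist(\bG_2,\bG_\star)$.
\item There is $V\in[1,1/\alpha]$ with $\Lval(\bK_1)\le2\alpha^2V$ and
$\Lval(\bK_2)=\Lid(\bK_2)=\epsilon^2V$.
\item Every $\bF\in\R^{2\times1}$ satisfies
\[
\Lid(\bF\bG_1)\ge\frac{\alpha^2}{\kappa}\quad\text{if }T=\infty,
\qquad
\Lid(\bF\bG_1)\ge\frac{\alpha^2}{2(\kappa+1/T)}\quad\text{if }T<\infty .
\]
\end{enumerate}
Consequently, if $\alpha\ll\epsilon$ and $\sin\theta+1/T\ll\alpha^3/\epsilon^2$,
then
\begin{equation}\label{eq:chain}
\Lval(\bK_1)\ll\Lval(\bK_2)=\Lid(\bK_2)\ll\inf_{\bF}\Lid(\bF\bG_1)\le\Lid(\bK_1).
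\end{equation}
\end{theorem}

For example, let $N\ge1$ and take $\alpha=N^{-3}$, $\epsilon=N^{-2}$,
$\tau=N^{-7}$ and $T\ge N^7$. Then
\[
\Lval(\bK_1)\le\frac{2}{N^2}\,\Lval(\bK_2),\qquad
\Lid(\bK_2)\le\frac1N,\qquad
\inf_{\bF}\Lid(\bF\bG_1)\ge\frac N6 .
\]
Part (c) also contains the key lemma of the source, which is the bound
$\alpha^2/(4\sin\theta)$ for $T=\infty$ and $\theta<\pi/8$. Indeed,
$\kappa\le2\tau\le2\sqrt2\sin\theta$ for all $\theta\le\pi/4$.

\begin{remark}[The parameter regime]\label{rem:regime}
The last proposition of \citet[Appendix~B.5.2]{zhang2026dopr} states the chain
\eqref{eq:chain} under $\epsilon\ll\alpha$ and $\sin\theta\ll\epsilon^2/\alpha^3$.
Both ratios appear to have been inverted, since the estimates derived there lead
to the regime of Theorem~\ref{thm:main}. A correction is unavoidable. By
\eqref{eq:val1} below,
$\Lval(\bK_1)/\Lval(\bK_2)\ge(1-\sin\theta)^2\alpha^2/\epsilon^2$, so for
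$\theta\le\pi/4$ the first comparison in \eqref{eq:chain} forces
$\alpha\ll\epsilon$. Their Proposition~3.2 itself is unaffected.
\end{remark}

\subsection{Why Refitting Fails: A Blind Direction}\label{sec:blind}

Parts (a) and (b) can be read off the construction. Part (c) comes from the
following bound on the error at a single time.

\begin{lemma}\label{lem:key}
For every $\bF\in\R^{2\times1}$ and $t\ge1$, the policy $\bK=\bF\bG_1$ satisfies
\[
\ell_t:=\E^{\bK}\|(\bK-\bK_\star)\bs_t\|^2\;\ge\;\frac{\alpha^2\,t}{1+\kappa t}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. Its infinite-horizon form, which is the
case treated in the source, is short enough to give here. Let $\cE(\bv)$ be the
total squared action error along the noiseless rollout of $\bK$ from the state
$\bv$. This is a nonnegative quadratic form as long as
$\Lid(\bK)=\cE(\be_1)+\cE(\be_2)$ is finite (see \eqref{eq:impulse}), and
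otherwise there is nothing to prove. Now start at $\be_2-\tau\be_1$. The feature
vanishes there, so \emph{whatever the last layer is}, the policy plays zero, pays
$\alpha^2$, and moves to $\be_2$. Expanding the square,
\begin{equation}\label{eq:oneline}
\alpha^2+\cE(\be_2)\;=\;\cE(\be_2-\tau\be_1)\;\le\;
\cE(\be_2)+(\tau+\tau^2)\bigl(\cE(\be_1)+\cE(\be_2)\bigr).
\end{equation}
Cancelling $\cE(\be_2)$ leaves $\Lid(\bK)\ge\alpha^2/\kappa$.

\subsection{Sharpness and General Last Layers}\label{sec:extras}

The single inequality in \eqref{eq:oneline} loses nothing to leading order.

\begin{proposition}\label{prop:sharp}
For $T=\infty$ and fixed $\alpha$, we have
$\inf_{\bF}\Lid(\bF\bG_1)=(1+o(1))\,\alpha^2/\kappa$ as $\theta\to0$.
\end{proposition}

A deeper or recurrent network on top of $\bG_1$ cannot beat the bound either.

\begin{proposition}\label{prop:memory}
Suppose that each action $\ba_t$ is a measurable function of
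$\bG_1\bs_0,\dots,\bG_1\bs_t$. Then
$\E\|\ba_t-\bK_\star\bs_t\|^2\ge\alpha^2t/(1+\kappa t)$ for all $t\ge1$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:extras}.

\begin{titledbox}{Key Takeaways}
\begin{enumerate}[noitemsep,leftmargin=*]
\item All last layers act identically on the kernel of the feature map, so an
argument made there applies to all of them at once.
\item Two states at distance $\tau$ have total future errors that differ by
exactly $\alpha^2$. For small $\tau$, a quadratic form that varies this quickly
has trace at least about $\alpha^2/\tau$, and that trace is $\Lid$.
\end{enumerate}
\end{titledbox}

\section{Discussion}

The separation of \citet{zhang2026dopr} rests on a state with three properties:
the features ignore it, the demonstrator acts on it, and the uncontrolled dynamics
nearly preserve it. Validation loss understates the cost of such a state, because
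the demonstrator damps it and the learner does not. This identifies the feature
errors that matter in the construction, and suggests a question for optimizer
design:
\begin{quote}
\textbf{Using demonstrations alone, can an optimizer keep slowly decaying
directions out of the kernel of the learned features?}
\end{quote}

\appendix

\section{Extended Related Work}\label{app:related}

\paragraph{Imitation learning and learned representations.}
The comparison between losses under the demonstrator's and the learner's state
distributions is central to \citet{ross2010efficient} and
\citet{ross2011reduction}. For continuous actions,
\citet{simchowitz2025pitfalls} prove lower bounds on compounding error. For linear
systems, \citet{zhang2023multi} give closed-loop guarantees for imitation through
a shared low-dimensional representation. The closest work is
\citet{zhang2026dopr}, to whom the statement and the construction studied here
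belong.

\paragraph{Static output feedback and elimination.}
Refitting $\bF$ with $\bG$ frozen is a static output feedback problem. A standard
way to remove the gain from a Lyapunov inequality is to restrict the inequality to
the kernel of the measurement matrix \citep{gahinet1994lmi,iwasaki1994lq}; see
\citet[Theorem~1]{holicki2021dual} for a recent account. The equality in
\eqref{eq:oneline} is such a restriction, applied to the equation for the
observability Gramian. We verify it directly and do not need the elimination
lemma. The finite-horizon proof telescopes a storage function, as in dissipativity
theory \citep{willems1972}.

\paragraph{Detectability and filtering.}
At $\theta=0$ the kernel of $\bG_1$ contains an eigenvector of $\bA$ with
eigenvalue one. This is the classical eigenvector obstruction to observability
\citep{hautus1969}, and Lemma~\ref{lem:key} quantifies it at nearby angles.
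\citet{lutkus2026latent} use a related obstruction to show that minimizers of
latent prediction losses can discard unstable modes.
Proposition~\ref{prop:memory} combines two classical ideas: subtracting the known
effect of the controls \citep{wonham1968}, and filtering a random walk observed in
noise \citep{muth1960,kalman1960}.

\section{Extended Derivations and Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Let $\bX=\bA+\bK$ and $\bD=\bK-\bK_\star$, and define
$\cE_t(\bv)=\sum_{j=0}^{t-1}\|\bD\bX^j\bv\|^2$, so that $\cE_0=0$. By
\eqref{eq:impulse}, $\ell_t=\cE_t(\be_1)+\cE_t(\be_2)$, and this is nondecreasing
in $t$.

The vector $\bu=\be_2-\tau\be_1$ satisfies $\bG_1\bu=0$. Hence
$\bX\bu=\bA\bu=\be_2$ and $\bD\bu=-\bK_\star\bu=\alpha\be_2$. For every $k\ge1$ we
obtain
\[
\alpha^2+\cE_{k-1}(\be_2)\;=\;\cE_k(\bu)\;\le\;\cE_k(\be_2)+\kappa\,\ell_k .
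\]
The equality splits off the term $j=0$. The inequality is the sum over $j<k$ of
\[
\|\bq-\tau\bp\|^2=\|\bq\|^2-2\tau\langle\bp,\bq\rangle+\tau^2\|\bp\|^2
\le\|\bq\|^2+(\tau+\tau^2)\bigl(\|\bp\|^2+\|\bq\|^2\bigr),
\]
with $\bp=\bD\bX^j\be_1$ and $\bq=\bD\bX^j\be_2$. Summing over $k=1,\dots,t$ and
telescoping gives
\[
t\alpha^2\le\cE_t(\be_2)+\kappa\sum_{k=1}^t\ell_k\le(1+\kappa t)\,\ell_t .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(a) We have $\bI-\mathcal P_{\bG_\star}=\be_1\be_1^\top$, so
$\dist(\bG,\bG_\star)=\|\mathcal P_{\bG}\be_1\|$. This equals $\cos\theta$ for
$\bG_1$ and $0$ for $\bG_2$.

(b) Write $\bs_t=(x_t,y_t)$. Under both $\bK_\star$ and $\bK_2$ we have
$y_{t+1}=(1-\alpha)y_t+w_{t,2}$, and so
$\E y_t^2=\sum_{j=0}^{t-1}(1-\alpha)^{2j}\in[1,1/\alpha]$ for $t\ge1$. Let $V$ be
the average of these numbers over $1\le t\le T$, or their limit if $T=\infty$.
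Since $(\bK_2-\bK_\star)\bs_t=-\epsilon y_t\be_1$, both losses of $\bK_2$ equal
$\epsilon^2V$. Next,
\[
(\bK_1-\bK_\star)\bs_t=\alpha\bigl((1-\sin\theta)\,y_t-\cos\theta\,x_t\bigr)\be_2 .
\]
Under $\bK_\star$, the coordinate $x_t=w_{t-1,1}$ is standard normal and
independent of $y_t$. Therefore
\begin{equation}\label{eq:val1}
\Lval(\bK_1)=\alpha^2\bigl((1-\sin\theta)^2V+\cos^2\theta\bigr)\le2\alpha^2V .
\end{equation}

(c) For $T=\infty$, let $t\to\infty$ in Lemma~\ref{lem:key}. For finite $T$, the
lemma gives $\ell_t\ge\alpha^2t/(1+\kappa T)$ for $t\le T$, and the average of $t$
over this range is at least $T/2$.

Finally, (b) and (c) give
\[
\frac{\Lval(\bK_1)}{\Lval(\bK_2)}\le\frac{2\alpha^2}{\epsilon^2},
\qquad
\frac{\Lid(\bK_2)}{\inf_{\bF}\Lid(\bF\bG_1)}
\le\frac{2\epsilon^2}{\alpha^3}\Bigl(\kappa+\frac1T\Bigr).
\]
In the stated regime $\alpha^3/\epsilon^2\le\alpha^2/\epsilon^2\to0$. Hence
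$\theta\to0$, and eventually $\kappa\le3\sin\theta$. Both ratios thus tend to zero.
The last inequality in \eqref{eq:chain} is the choice $\bF=\bF_1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:extras}}\label{app:extras}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The lower bound is Theorem~\ref{thm:main}(c). For the upper bound, let $\tau<1$
and take $\bF=\be_2/(\alpha\cos\theta)$, so that $\ba_t=-(x_t+\tau y_t)\be_2$. For
$t\ge1$ the coordinate $x_t$ is again standard normal and independent of $y_t$, and
$y_{t+1}=(1-\tau)y_t-x_t+w_{t,2}$. Thus $\E y_t^2\to2/(\tau(2-\tau))$. The action
error is $((\alpha-\tau)y_t-x_t)\be_2$, so
\[
\Lid(\bF\bG_1)=1+\frac{2(\alpha-\tau)^2}{\tau(2-\tau)}
=(1+o(1))\,\frac{\alpha^2}{\kappa}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Write $\bw_{t-1}=(\xi_t,\eta_t)$, $W_t=\eta_1+\dots+\eta_t$ and
$z_t=\xi_t+\tau W_t$. The dynamics give
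\[
x_t=\xi_t+a_{t-1,1},\qquad y_t=W_t+\sum_{j<t}a_{j,2}.
\]
So the feature $\bG_1\bs_t=-\alpha\cos\theta\,(x_t+\tau y_t)$ is determined by
$z_t$ and the earlier actions. Since $\ba_0$ is constant, induction shows that
$\ba_0,\dots,\ba_t$ are functions of $z_{1:t}$. The second coordinate of
$\ba_t-\bK_\star\bs_t$ is therefore $\alpha W_t$ plus a function of $z_{1:t}$. Its
mean square is at least $\alpha^2/r_t$, where
$1/r_t=\mathrm{Var}(W_t\mid z_{1:t})$ is deterministic by joint Gaussianity.

It remains to show that $r_t\le\kappa+1/t$. A step of the random walk adds $1$ to
the conditional variance, and observing $z_t$ then adds $\tau^2$ to its
reciprocal. Thus
\[
r_1=1+\tau^2\le\kappa+1,\qquad r_{t+1}=\phi(r_t)+\tau^2,
\qquad\text{where }\phi(r)=\frac r{1+r}.
\]
The function $\phi$ is increasing and subadditive on $[0,\infty)$, and
$\phi(\kappa)\le\tau$. So $r_t\le\kappa+1/t$ implies
$r_{t+1}\le\phi(\kappa)+\phi(1/t)+\tau^2\le\kappa+1/(t+1)$.
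\end{proof}

\subsection{Limitations}

Like the original result, Theorem~\ref{thm:main} concerns one family of linear
systems. It does not say that a larger subspace distance always means worse
deployment, or that a particular optimizer produces the features $\bG_1$. We do
not revisit the results of \citet{zhang2026dopr} on activation preconditioning, or
their experiments.

\end{document}
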